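# Independent Natural Policy Gradient Methods for Markov Potential Games: An Exponential Lower Bound with Annealed Own-Entropy Regularization and Bounded Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a static potential game, independent natural policy gradient (NPG) visits an approximate Nash equilibrium within polynomially many iterations once each agent adds a small multiple of its own entropy to its payoff. Cen, Chen and Chi, who proved this, asked whether their analysis extends to Markov potential games.

We show that the guarantee fails already for two agents with a common reward. For every discount factor $\gamma\in(0,1)$ and every $\delta\in(0,1)$, we construct games with at most $S$ states and a fixed, very large action set $\mathcal A$. On these games each of the first $e^{c_0S}$ iterates has Nash gap at least $(1-\delta)/(1-\gamma)$ from some initial state, where $c_0=c_0(\gamma,\delta)>0$. No policy has a gap above $1/(1-\gamma)$. The bound assumes uniform initialization and a schedule common to the agents, with learning rates at most one. It holds for every nonincreasing temperature sequence, whether or not an agent's critic counts its own future entropy. If the critic does, the bound also holds for arbitrary temperatures of at most $1/\log|\mathcal A|$. In both cases the gap persists forever if the temperature stays above $e^{-c_0S}$. In contrast, critics that count the entropy of both agents reach gap $\epsilon$ on these games in $O_{\gamma,\delta}(S/\epsilon^4)$ iterations.

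## 1 Introduction

Independent learning is a common way to train a team of agents. Each agent evaluates its own actions against the current behavior of the others and takes a policy gradient step. An entropy bonus is usually added, and its weight, the temperature, is often annealed during training.

In static potential games this bonus has a provable benefit. Without it, NPG is the multiplicative weights method, which can need exponentially many iterations to reach an approximate Nash equilibrium (NE) [2]. With it, Cen, Chen and Chi [3] showed that $\widetilde O(1/\epsilon^4)$ iterations suffice for an $\epsilon$-NE of any identical-interest game. In single-agent Markov decision processes, the regularized method converges linearly [4].

It is natural to expect these two guarantees to combine, and the extension to Markov potential games is posed as an open question in [3]. We show that they do not combine, even in identical-interest Markov games, the most basic class of Markov potential games.

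### 1.1 Our contributions

We study independent NPG with exact evaluation and uniform initialization. All agents use the same learning rates $\eta_t\le1$ and temperatures $\tau_t\le1/\eta_t$ at all states. The Nash gap is measured from the worst initial state.

- **An exponential lower bound for every annealing schedule.** Suppose each agent regularizes with its own entropy. For fixed $\gamma,\delta\in(0,1)$, we construct one two-agent game with at most $S$ states on which, for all nonincreasing temperature sequences,
$$\texttt{NE-gap}(\pi^{(t)})\ge\frac{1-\delta}{1-\gamma}\qquad\text{for all }t\le e^{c_0S}.$$
The bound holds for all $t$ if the temperature stays above $e^{-c_0S}$. It covers NPG on the regularized return, and also the variant in which only the actor sees the bonus. For the former, monotonicity can be replaced by the condition $\tau_t\le1/\log|\mathcal A|$. The constant $c_0$ and the very large action set $\mathcal A$ depend only on $\gamma$ and $\delta$.

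- **An exponential separation from shared entropy.** Suppose instead that each critic counts the entropy of all $N$ agents. Adapting the proof in [3], we show that in every identical-interest Markov game a suitable constant schedule visits an $\epsilon$-NE within
$$O\left(\frac{SN^2\log^2|\mathcal A|}{(1-\gamma)^8\epsilon^4}\right)$$
iterations. This variant requires one extra shared scalar per step of play.

The construction combines two effects. First, consider an agent choosing between a large class of actions and a small class that pays slightly more. It can be nearly indifferent, because it loses in entropy what it gains in reward. Its partner feels only the reward. A weak incentive for one agent thus becomes a strong incentive for the other, and four such states wired in a loop oscillate. The stakes of this oscillation are only of order $\tau$.

Second, NPG responds to an average of past action values, over a window comparable to the time scale of the oscillation. We let one agent bet, at stakes of order one, on the current phase. Every bet is bad on average, so the agent almost never bets. Yet at every iteration some bet is almost sure to win.

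### 1.2 Related works

**Policy gradient methods in Markov potential games.** Polynomial guarantees, involving a distribution mismatch coefficient, are known for projected gradient methods [5, 8] and for log-barrier regularization [16]. Unregularized independent NPG converges asymptotically when stationary policies are isolated [6]. Its rates in [1, 14, 16] depend on quantities determined by the trajectory, such as the smallest probability given to a best action.

**Entropy regularization in games.** Sun et al. [13] prove linear convergence in static games at high temperature, and their experiments suggest an extension to Markov games. The shared-entropy objective appears in [7, 10], where agents update one at a time. Zhang et al. [17] weight the entropy by a fixed state distribution. That choice preserves the potential and leads to an update which our lower bound does not cover.

**Lower bounds.** The closest result is due to Anagnostides, Panageas, Patris and Sandholm [2], building on [11]. They show that follow-the-regularized-leader can need exponential time to reach gap $1/\mathrm{poly}(m)$ in $m\times m$ identical-interest games. We use the same kind of inertia: a bad record keeps a currently good action unused. In static games a constant temperature removes the exponential delay, by [3]. Our result shows that with states it no longer does. The exponential bound of [9] concerns vanilla softmax gradients with one agent, a setting in which NPG is fast. Cycling of learning dynamics in general-sum games goes back to Shapley [12], and our oscillator is a two-unit network of Wilson–Cowan type [15].

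### 1.3 Notation and paper organization

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,1)$, $[M]=\{1,\dots,M\}$, $\mathbb I$ for an indicator and $\mathcal H$ for Shannon entropy. The function $\tanh$ acts entrywise. The index $-i$ refers to the agents other than $i$.

Section 2 gives the model and Section 3 states the results. Section 4 proves the lower bound, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Markov Potential Games with Entropy Regularization

### 2.1 Identical-interest Markov games

There are $N$ agents, a finite state space, and a finite action set $\mathcal A$ for each agent. A joint action $\mathbf a$ at state $s$ gives all agents the reward $r(s,\mathbf a)\in[0,1]$, and the next state is drawn from $P(\cdot|s,\mathbf a)$. A stationary product policy $\pi=\pi_1\times\dots\times\pi_N$ has value
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kr(s_k,\mathbf a_k)\,\Big|\,s_0=s\Big].$$
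This is a Markov potential game with potential $V^\pi$.

**Nash equilibrium.** A policy $\pi$ is an $\epsilon$-NE if
$$\texttt{NE-gap}(\pi):=\max_{s,\,i,\,\pi_i'}\big[V^{\pi_i',\pi_{-i}}(s)-V^\pi(s)\big]\le\epsilon.$$
The gap never exceeds $1/(1-\gamma)$.

### 2.2 Entropy-regularized critics

The discounted entropy of agent $i$ is
$$E_i^\pi(s)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\mathcal H(\pi_i(\cdot|s_k))\,\Big|\,s_0=s\Big].$$
At temperature $\tau\ge0$, the *own-entropy critic* with weight $\omega\in[0,1]$ and the *shared-entropy critic* are, respectively,
$$V_i^\pi=V^\pi+\omega\tau E_i^\pi\qquad\text{and}\qquad V_i^\pi=V^\pi+\tau\sum_{j=1}^NE_j^\pi.$$
The first needs no communication. The second is the value of the reward $r-\tau\log\pi(\mathbf a|s)$, so the agents must share the scalar $\log\pi(\mathbf a|s)$. For either critic, the marginalized action value is
$$Q_i^\pi(s,a)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\Big[r(s,a,a_{-i})+\gamma\sum_{s'}P(s'|s,a,a_{-i})V_i^\pi(s')\Big].$$

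## 3 An Exponential Lower Bound for Independent Natural Policy Gradient Methods

### 3.1 Independent natural policy gradient method

> **Algorithm 1: Independent NPG with entropy regularization**
>
> **Input:** a critic, learning rates $\eta_t\in[0,1]$, and temperatures $\tau_t\ge0$ with $\alpha_t:=\eta_t\tau_t\le1$.
>
> **Initialization:** every $\pi_i^{(0)}(\cdot|s)$ is uniform.
>
> **For** $t=0,1,\dots$, each agent $i$ evaluates $Q_i^{(t)}=Q_i^{\pi^{(t)}}$ at temperature $\tau_t$ and sets
> $$\pi_i^{(t+1)}(a|s)\propto\pi_i^{(t)}(a|s)^{1-\alpha_t}\exp\big(\eta_tQ_i^{(t)}(s,a)\big).$$

With one state, every critic gives the update of [3]. With $\omega=1$, each agent takes a softmax NPG step on its own regularized return, with the factor $1/(1-\gamma)$ absorbed into $\eta_t$ [4]. With $\omega=0$, only the actor sees the bonus.

Unrolling the update gives
$$\pi_i^{(t)}(\cdot|s)\propto\exp\Big(\sum_{u<t}w_{t,u}Q_i^{(u)}(s,\cdot)\Big),\qquad w_{t,u}=\eta_u\prod_{u<l<t}(1-\alpha_l).\tag{1}$$
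The total weight $L_t=\sum_{u<t}w_{t,u}$ acts as an inverse temperature. It satisfies $L_0=0$ and $L_{t+1}=(1-\alpha_t)L_t+\eta_t$.

### 3.2 The lower bound

**Theorem 3.1.** *Fix $\gamma,\delta\in(0,1)$. There are a finite set $\mathcal A$ and a constant $c_0>0$ such that, for every $S\ge17$, some two-agent identical-interest Markov game with discount factor $\gamma$, action set $\mathcal A$ and at most $S$ states has the following property. Run Algorithm 1 with the own-entropy critic, and suppose that either*

- *(A) $\omega\in[0,1]$ and $\tau_0\ge\tau_1\ge\cdots$, or*
- *(B) $\omega=1$ and $\tau_t\le1/\log|\mathcal A|$ for all $t$.*

*Then*
$$\texttt{NE-gap}(\pi^{(t)})\ge\frac{1-\delta}{1-\gamma}\qquad\text{whenever }L_t\le e^{c_0S}.$$

The game does not depend on the schedule, so the schedule may be chosen adaptively and with knowledge of the game. Since $L_t\le t$ and $\sum_{u<t}w_{t,u}\tau_u\le1$, we obtain the following.

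**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the bound on the gap holds for all $t\le e^{c_0S}$. If $\inf_t\tau_t\ge e^{-c_0S}$, it holds for all $t\ge0$.*

**Failure of the smoothing approach.** The approach of [3] fixes a small temperature $\tau$ and approximates an equilibrium of the regularized game. By Corollary 3.2, $O_{\gamma,\delta}(\log(1/\tau))$ states suffice to keep every iterate almost maximally far from Nash equilibrium. Regularization changes the gain of a deviation by at most $\tau\log|\mathcal A|/(1-\gamma)$. For small $\tau$, the iterates therefore also stay far from being equilibria of the regularized game.

**Initial distributions and perturbations.** The game is a disjoint union of closed classes with at most nine states each. Under the uniform initial distribution, the discounted visitation probability of a state is therefore at most nine times its initial probability. The gap measured from that distribution is at least $(1-\delta)/((1-\gamma)S)$, so polynomial bounds involving a mismatch coefficient are ruled out too.

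For each $t$, the gap is continuous in $(r,P,\omega)$ and $(\eta_u,\alpha_u)_{u<t}$, which range over a compact set. Hence the bound for $t\le e^{c_0S}$ holds, with $2\delta$ in place of $\delta$, on an open set of identical-interest games.

### 3.3 Finite-time convergence with shared entropy

The next result shows that the obstruction disappears when each critic also counts the other agents' entropy. It is proved in Appendix D.

**Theorem 3.3.** *Consider an identical-interest Markov game with $S$ states and $|\mathcal A|\ge2$. Let $\tau>0$ and $B=(1+N\tau\log|\mathcal A|)/(1-\gamma)$. Run Algorithm 1 with the shared-entropy critic, constant temperature $\tau$, and a constant learning rate $0<\eta\le1/(4B+2\tau)$. Then*
$$\frac1T\sum_{t<T}\texttt{NE-gap}(\pi^{(t)})\le\frac{N\tau\log|\mathcal A|}{1-\gamma}+\frac{2B\big(2S+\sqrt{2\eta BST}\big)}{(1-\gamma)\eta\tau T}.$$

For $0<\epsilon\le1/(1-\gamma)$, take $\tau=(1-\gamma)\epsilon/(2N\log|\mathcal A|)$ and the largest allowed $\eta$. Then $B\le3/(2(1-\gamma))$ and $\eta\ge(1-\gamma)/8$, which gives the complexity stated in Section 1.1. This schedule satisfies the temperature conditions in both (A) and (B), so the choice of critic alone causes the separation.

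## 4 Proof of Theorem 3.1

Write $\alpha_{u:t}=\sum_{u\le l<t}\alpha_l$. We begin with two lemmas. The first controls terms that decay with $L_t$.

**Lemma 4.1.** *For every schedule, every $t$ and every $\varepsilon\in(0,1]$, we have $\sum_{u<t}w_{t,u}e^{-\varepsilon L_u}\le3/\varepsilon$.*

*Proof.* The function $\psi(L)=3(1-e^{-\varepsilon L})/\varepsilon$ is concave and vanishes at $0$. Its derivative is at least $e^{-\varepsilon L_t}$ on $[0,L_t+1]$. Hence
$$(1-\alpha_t)\psi(L_t)+\eta_te^{-\varepsilon L_t}\le\psi((1-\alpha_t)L_t)+\eta_te^{-\varepsilon L_t}\le\psi(L_{t+1}).$$
By induction, the sum is at most $\psi(L_t)$. ∎

The second lemma describes the oscillator. Let
$$R=30\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad h=10^{-3}.$$
For $m\in\mathbb R^2$ we have $|Rm|=30\sqrt2\,|m|\le60\|m\|_\infty$. The lemma says that the oscillator is moving whenever its bias $b_t$ is near zero, however quickly or slowly the bias was raised.

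**Lemma 4.2.** *There are absolute constants $0<\theta<\kappa<1$ such that the following holds for every $\zeta\ge10^5/\theta$. Let $\alpha_t\in[0,1]$, $\beta_t\ge0$, $\lambda_0=0$, $y_0=0\in\mathbb R^2$, and*
$$\begin{aligned}\lambda_{t+1}&=(1-\alpha_t)\lambda_t+\beta_t,\qquad b_t=\zeta(\lambda_t-1),\\ y_{t+1}&=(1-\alpha_t)y_t+\beta_t\big(R\tanh(y_t+b_t\mathbf 1)+\xi_t\big).\end{aligned}\tag{2}$$
*Suppose $\lambda_t$ is nondecreasing and $|\xi_t|\le\theta$. Then $|y_t|\le61\lambda_t$. Moreover, if $u\le t$, $|b_u|\le\theta$, $|b_t|\le\theta$ and $\alpha_{u:t}\le h$, then*
$$|y_t-y_u|\ge\kappa\,\alpha_{u:t}-1/\zeta.$$

*Proof.* See Appendix A. ∎

### 4.1 Step 1: construct the game

**Constants.** Put
$$q=\delta/11,\qquad p=(1-\gamma)q,\qquad\rho=qh\theta/600,\qquad c_1=\cosh^{-2}(103),\qquad n=\big\lceil4/(qc_1^2\rho^2)\big\rceil.$$
Choose an integer $K$ with $\zeta:=\frac12\log K\ge600n/(\gamma p)$. In particular $\zeta\ge1/\rho\ge10^5/\theta$. Put
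$$\rho_1=\rho_2=\rho,\qquad\rho_3=\rho_4=\rho/\zeta,\qquad n_k=\big\lceil4/(qc_1^2\rho_k^2)\big\rceil,$$
so that $n_1=n_2=n$ and $n_3=n_4\ge\zeta$. Choose an integer $K'$ with $\Lambda:=\log(K'+1)\ge10n_3/(\gamma p)$, and put $\sigma_0=\rho/(K'n_3)$.

**Bets.** Let $X=\prod_{k=1}^4\{\pm1\}^{n_k}$. For $x\in X$, let $\bar x_k$ be the average of its $k$-th group of signs. For $Y\in\mathbb R^4$, define a distribution on $X$ and a norm by
$$\mu_Y(x)\propto\exp\Big(\sum_{k=1}^4n_kY_k\bar x_k\Big),\qquad\|Y\|=\max_k|Y_k|/\rho_k.$$
Choose points $Y^1,\dots,Y^{M_0}$ of $[-100,100]^3\times\{1\}$ that form a $1$-net of this set in the norm $\|\cdot\|$. Bet $j$ wins on the set
$$X_j=\big\{x:\ \tanh(Y^j_k-2\rho_k)\le\bar x_k\le\tanh(Y^j_k+2\rho_k)\text{ for all }k\big\}.$$

Under $\mu_Y$ the signs are independent, and those in group $k$ have mean $\tanh Y_k$. By Chebyshev's inequality, with probability at least $1-q$ we have $|\bar x_k-\tanh Y_k|<c_1\rho_k$ for all $k$. Since $\tanh'\ge c_1$ on $[-103,103]$,
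$$\mu_Y(X_j)\ge1-q\ \text{ if }\|Y-Y^j\|\le1,\qquad\mu_Y(X_j)\le q\ \text{ if }\|Y-Y^j\|>3.\tag{3}$$

Choose $M>M_0$ with $\nu:=M_0/(M-M_0)\le qe^{-1/\sigma_0}$. For $j\in[M]$, define
$$f(j,x)=\begin{cases}(1-2q)\,\mathbb I\{x\in X_j\},&j\le M_0\quad\text{(bet)},\\5q,&j>M_0\quad\text{(abstain)}.\end{cases}$$

**Actions.** An action is a tuple
$$(x,c,d,j)\in\mathcal A=X\times\{0,\dots,K\}\times\{0,\dots,K'\}\times[M].$$
The choice of $M$ gives $1/\log|\mathcal A|\le\sigma_0$. Let $\chi_i=1$ if agent $i$ plays $c=0$, and $\chi_i=-1$ otherwise. Since $K=e^{2\zeta}$, a policy proportional to $\exp((z+\zeta)\chi_i)$ has $\mathbb E\chi_i=\tanh z$. From now on, $x$ denotes the component played by agent 2, and $j$ the component played by agent 1.

**Blocks of type A.** A block has a scale $\sigma\in(0,\sigma_0]$ and seven states. Agent $i$ owns $s_{i,0},s_{i,1},s_{i,2}$, and agent 2 also owns $s_\star$. Define an action-dependent payment $\phi$ by
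$$\phi(s_{i,0})=0,\qquad\phi(s_{i,1})=\phi(s_{i,2})=\zeta\chi_i,\qquad\phi(s_\star)=n_3\bar x_3.$$
The rewards are
$$r(s_{i,k},\mathbf a)=q+\sigma\phi(s_{i,k}),\qquad r(s_\star,\mathbf a)=q+\sigma\phi(s_\star)+\sigma n_4\bar x_4+f(j,x).$$
They lie in $[0,1]$ because $2\sigma n_3\le q$.

Extend $R$ by setting $R_{k0}=-R_{k1}-R_{k2}$ and $R_{0l}=0$. For $k,l\in\{0,1,2\}$, the transitions are
$$\begin{aligned}P(s_{-i,l}\,|\,s_{i,k},\mathbf a)&=\frac13+\frac{\chi_iR_{kl}}{\gamma\zeta},\\ P(s_{1,l}\,|\,s_\star,\mathbf a)&=\frac p3+\frac{n(\bar x_1R_{1l}+\bar x_2R_{2l})}{\gamma\zeta},\qquad P(s_\star|s_\star,\mathbf a)=1-p.\end{aligned}\tag{4}$$
The action-dependent terms sum to zero over $l$, and each has absolute value at most $p/10$. Thus (4) defines probabilities.

**Blocks of type B.** These blocks deliver the payment $\phi$ through entropy. Modify a block of type A as follows.

1. Delete the terms $\sigma\phi$ from the rewards.
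2. In (4), replace $R$, $1/3$ and $p/3$ by $-R$, $1/5$ and $p/5$.
3. Add absorbing states $o_1,o_2$. The reward at $o_i$ is $1$ if agent $i$ plays $d=0$, and $0$ otherwise.
4. From each of the seven original states $s$, split the unassigned probability equally between $o_1$ and $o_2$. Then, if $i$ owns $s$, move the signed amount $(1-\gamma)\phi(s)/(\gamma\Lambda)$ from $o_i$ to $o_{-i}$.

The amount moved has absolute value at most $p/10$, so these are again probabilities.

**The game.** Let $S'=\lfloor(S-1)/16\rfloor\ge S/32$. The game contains one block of each type at each scale
$$\sigma=\sigma_0(1+\rho_4)^{-l},\qquad l=0,\dots,S'-1.$$
It also contains an absorbing state $s_\circ$ with reward $\mathbb I\{j\le M_0\}$. There are $16S'+1\le S$ states. No transition leaves a block, so each block can be analyzed separately.

### 4.2 Step 2: identify the oscillator

Fix a block of scale $\sigma$, of type A in case (A) and of type B in case (B). In case (A), induction gives $\tau_tL_t\le1$, because
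$$\tau_{t+1}L_{t+1}\le(1-\alpha_t)\tau_tL_t+\alpha_t.$$
Hence $L_{t+1}-L_t=\eta_t(1-\tau_tL_t)\ge0$ in that case.

**Lemma 4.3.** *There is a sequence $(\lambda_t,y_t)$ satisfying the hypotheses of Lemma 4.2, with $\beta_t=\sigma\eta_t$ in case (A) and $\beta_t=\alpha_t$ in case (B), for which the following holds. Put $Y_t=(y_t,\lambda_t,\sigma L_t)\in\mathbb R^4$. The law of $x$ under $\pi_2^{(t)}(\cdot|s_\star)$ is proportional to*
$$\mu_{Y_t}(x)\exp\Big(e_t(x)+\sum_{u<t}w_{t,u}\,\mathbb E_{j\sim\pi_1^{(u)}(\cdot|s_\star)}\big[f(j,x)-5q\big]\Big),\tag{5}$$
*where $\|e_t\|_\infty\le1/6$.*

*Proof in case (A).* The six states $s_{i,k}$ form a closed set, which is symmetric under exchanging the agents. At these states only the owner's action matters, and it matters only through $\chi_i$ and only for $k\ne0$. By (1), the owner of $s_{i,k}$, for $k=1,2$, therefore plays proportionally to $\exp((z_{t,k}+\zeta)\chi_i)$. The vector $z_t\in\mathbb R^2$ is the same for both agents. All other policies on these six states are uniform.

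Fix $t$. Let $m=\tanh z_t$, and let $D_k$ be the Kullback–Leibler divergence of the owner's policy at $s_{i,k}$ from the uniform policy. Write $V_i$ for the current critic, and define, for $k=1,2$,
$$g_k=\frac{V_i(s_{-i,k})-V_i(s_{-i,0})}\zeta,\qquad g_k'=\frac{V_i(s_{i,k})-V_i(s_{i,0})}\zeta.$$
These do not depend on $i$. Subtracting Bellman equations cancels the action-independent parts of (4) and gives
$$g_k=\sigma m_k+\frac{m_k(Rg')_k}\zeta,\qquad g_k'=\sigma m_k-\frac{\omega\tau_tD_k}\zeta+\frac{m_k(Rg)_k}\zeta.\tag{6}$$
The first equation has no entropy term, because agent $i$ does not count its partner's entropy.

Up to terms independent of the agent's own action,
$$\begin{aligned}Q_i^{(t)}(s_{i,k},\cdot)&=\chi_i\big(\sigma\zeta+(Rg)_k\big),\\ Q_2^{(t)}(s_\star,\cdot)&=n\sum_{k=1}^2\bar x_k(Rg)_k+\sigma n_3\bar x_3+\sigma n_4\bar x_4+\mathbb E_j\big[f(j,x)-5q\big].\end{aligned}\tag{7}$$
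Let $g^{(u)}$ denote the vector $g$ at iteration $u$. Define $\lambda_t=\sigma L_t$ and $y_t=\sum_{u<t}w_{t,u}Rg^{(u)}$. Then $\lambda_t$ is nondecreasing. Equations (1) and (7) give $z_t=y_t+b_t\mathbf 1$, and they give (5) with $e_t=0$. The recursion (2) holds with $\xi_t=R(g^{(t)}/\sigma-m)$.

It remains to prove $|\xi_t|\le\theta$, which we do by induction. The bounds at earlier times give $|y_t|\le61\lambda_t$. The divergence of a softmax policy from uniform is at most the range of its logits, so
$$D_k\le2|z_{t,k}+\zeta|\le2(\zeta+61)\lambda_t\le3\zeta\sigma L_t.$$
Thus $\omega\tau_tD_k/\zeta\le3\sigma$. By (6), the number $G=\max\{\|g\|_\infty,\|g'\|_\infty\}$ satisfies $G\le4\sigma+60G/\zeta$, so $G\le5\sigma$. The first equation of (6) now gives
$$|R(g-\sigma m)|\le60\cdot300\,\sigma/\zeta\le\sigma\theta/2.\tag{8}$$
This completes the induction. Case (B) is proved in Appendix B. ∎

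### 4.3 Step 3: show that no bet is learned

Because the oscillator keeps moving, $Y_t$ spends little weighted time near any one bet.

**Lemma 4.4.** *For every $j\le M_0$ and every $t$,*
$$\sum_{u<t}w_{t,u}\,\mathbb I\{\|Y_u-Y^j\|\le3\}\le qL_t.$$

*Proof.* See Appendix C. ∎

Let $\nu_t$ be the probability that agent 1 bets at $s_\star$ in iteration $t$. Let $\mathbb P_t$ be the law of $x$ at $s_\star$ in that iteration. We claim that
$$\nu_t\le\nu e^{-qL_t}\qquad\text{and}\qquad\mathbb P_t\le2\mu_{Y_t}\ \text{ pointwise}.\tag{9}$$

Assume (9) at all times $u<t$. By Lemma 4.1, the exponent in (5) has absolute value at most
$$\frac16+\sum_{u<t}w_{t,u}\nu_u\le\frac16+\frac{3\nu}q\le\frac13.$$
Since $e^{2/3}<2$, the second part of (9) follows.

The action of agent 1 at $s_\star$ affects only $f$. Up to a common shift, its logit for $j$ is therefore $\sum_{u<t}w_{t,u}\mathbb E_{x\sim\mathbb P_u}f(j,x)$. For abstaining, this equals $5qL_t$. For a bet, (3) and Lemma 4.4 bound it by
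$$2\sum_{u<t}w_{t,u}\,\mu_{Y_u}(X_j)\le2(qL_t+qL_t)=4qL_t.$$
Hence $\nu_t\le\nu e^{-qL_t}$, which proves (9).

### 4.4 Step 4: bound the gap

Put $c_0=\frac1{32}\log(1+\rho_4)$, and suppose $L_t\le e^{c_0S}$.

If $L_t\le1/\sigma_0$, then by (1) the expected reward at $s_\circ$ is at most $\nu e^{L_t}\le q$. Agent 1 can raise it to $1$, so the gap is at least $(1-q)/(1-\gamma)$.

Otherwise $1/\sigma_0<L_t\le(1+\rho_4)^{S'}$, so one of the scales satisfies $1\le\sigma L_t\le1+\rho_4$. In the corresponding block, $0\le\lambda_t\le1+\rho_4$ and $|y_t|\le62$. Some $j\le M_0$ therefore has $\|Y_t-Y^j\|\le1$. Applying (3) and (9) to the complement of $X_j$ gives $\mathbb P_t(X_j)\ge1-2q$.

Let agent 1 deviate by always placing bet $j$ at $s_\star$. This changes no transition. It raises the expected reward at $s_\star$ by at least
$$(1-2q)^2-5q-\nu\ge1-10q.$$
Starting from $s_\star$, the expected discounted number of visits to $s_\star$ is
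$$\frac1{1-\gamma(1-p)}\ge\frac{1-q}{1-\gamma}.$$
The deviation thus gains at least $(1-11q)/(1-\gamma)=(1-\delta)/(1-\gamma)$. This proves Theorem 3.1. ∎

## 5 Conclusions and Discussions

The polynomial guarantee of [3] does not extend to Markov potential games when each agent regularizes with its own entropy. From uniform initialization and with learning rates at most one, no common annealing schedule avoids exponentially many iterations at an almost maximal gap. This holds for two agents and any fixed discount factor in $(0,1)$. In identical-interest games, sharing the entropy restores a polynomial rate.

Our action set is independent of $S$ and of the schedule, but it is far too large for simulation, and we have not tried to minimize it. Several questions remain open:

- Does a comparable bound hold with a few actions per agent?
- Can unbounded learning rates, or schedules that differ between agents or states, avoid the lower bound?
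- What happens for non-monotone temperatures when $\omega<1$, or when they exceed $1/\log|\mathcal A|$?

## A Proof of Lemma 4.2

**The constants.** Let $v(y)=R\tanh y-y$. This map is $44$-Lipschitz. Suppose $v(y)=0$, and put $m=\tanh y$. Then
$$y_1y_2=900(m_1^2-m_2^2),\qquad y_1^2-y_2^2=-3600\,m_1m_2.$$
By the first identity, $y_1y_2$ and $y_1^2-y_2^2$ have the same sign. By the second, they have opposite signs. So both vanish, and $y=0$. Since also $|v(y)|\to\infty$ as $|y|\to\infty$, the constants
$$\kappa=\frac12\min\Big\{1,\ \inf_{|y|\ge1}|v(y)|\Big\},\qquad\theta=\frac\kappa{124}$$
are positive.

The bound $|y_t|\le61\lambda_t$ follows from (2) by induction. Now fix $u\le t$ as in the lemma. Let $t_0\le u$ be the first index with $b_{t_0}>-4$.

**While the bias is low, the oscillator is held in place.** Let $y^*=-R\mathbf 1=(0,-60)$. We claim that $|y_l-\lambda_ly^*|\le\lambda_l$ for all $l\le t_0$.

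This holds at $l=0$. Suppose it holds at some $l<t_0$. Then $\lambda_l\le1$, so both coordinates of $y_l+b_l\mathbf 1$ are at most $-3$. Therefore
$$|R\tanh(y_l+b_l\mathbf 1)+\xi_l-y^*|\le120e^{-6}+\theta\le1,$$
and (2) gives the claim at $l+1$.

**As the bias rises, the oscillator avoids the origin.** For $t_0\le l\le t$ we have $-4<b_l\le\theta$. Put $\bar y_l=y_l/\lambda_l$ and $\bar\alpha_l=\beta_l/\lambda_{l+1}\in[0,1]$. Since $|y_l-\bar y_l|\le61|b_l|/\zeta$ and $\zeta\ge10^5/\theta$, the recursion (2) becomes
$$\bar y_{l+1}=\bar y_l+\bar\alpha_l\big(R\tanh(\bar y_l+b_l\mathbf 1)-\bar y_l+\bar\xi_l\big),\qquad|\bar\xi_l|\le2\theta.\tag{10}$$

Let $U(z)=\log\cosh z_1+\log\cosh z_2$. This function is convex, has gradient $\tanh z$, and satisfies $\|z\|_1-1.4\le U(z)\le\|z\|_1$. Put $U_l=U(\bar y_l+b_l\mathbf 1)$. We claim that
$$U_l+2b_l\ge6\qquad(t_0\le l\le t).\tag{11}$$

At $l=t_0$, the second coordinate of $\bar y_l+b_l\mathbf 1$ is at most $-58$, so (11) holds. Suppose it holds at some $l<t$. Then $U_l\ge4$, so $\|\bar y_l+b_l\mathbf 1\|_\infty\ge2$. With $m=\tanh(\bar y_l+b_l\mathbf 1)$, we get
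$$\langle m,Rm\rangle=30|m|^2\ge27.8,\qquad\langle m,\bar y_l\rangle\le\|\bar y_l\|_1\le U_l+9.4,\qquad\langle m,\bar\xi_l\rangle\ge-0.1.$$
Convexity and (10) yield
$$U(\bar y_{l+1}+b_l\mathbf 1)\ge(1-\bar\alpha_l)U_l+18\bar\alpha_l.$$
The map $b\mapsto U(y+b\mathbf 1)+2b$ is nondecreasing, and $b_{l+1}\ge b_l>-4$. Hence
$$U_{l+1}+2b_{l+1}\ge(1-\bar\alpha_l)(U_l+2b_l)+\bar\alpha_l(18+2b_l)\ge6.$$
This proves (11). In particular $|\bar y_u|\ge2-\theta\ge1$, so $v_0:=|v(\bar y_u)|\ge2\kappa$.

**Near zero bias, the oscillator moves.** For $u\le l\le t$ we have $|b_l|\le\theta$. Thus (10) can be written as
$$\bar y_{l+1}=\bar y_l+\bar\alpha_l\big(v(\bar y_l)+\xi_l'\big),\qquad|\xi_l'|\le62\theta\le v_0/4.$$
Put $\bar\alpha_{u:l}=\sum_{u\le l'<l}\bar\alpha_{l'}$. The identity
$$\bar\alpha_l=\alpha_l+(1-\alpha_l)\frac{\lambda_{l+1}-\lambda_l}{\lambda_{l+1}}$$
gives $\alpha_{u:t}\le\bar\alpha_{u:t}\le\alpha_{u:t}+4\theta/\zeta\le2h$.

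We show by induction that, for $u\le l\le t$,
$$|\bar y_l-\bar y_u-\bar\alpha_{u:l}\,v(\bar y_u)|\le\bar\alpha_{u:l}\,v_0/2.$$
This bound at $l$ implies $|\bar y_l-\bar y_u|\le3hv_0$. Hence $|v(\bar y_l)-v(\bar y_u)|\le132hv_0\le v_0/4$, which gives the bound at $l+1$.

Consequently $|\bar y_t-\bar y_u|\ge\bar\alpha_{u:t}v_0/2\ge\kappa\alpha_{u:t}$. Replacing $\bar y$ by $y$ at both ends costs at most $122\theta/\zeta\le1/\zeta$. ∎

## B Proof of Lemma 4.3 in Case (B)

Here $\omega=1$ and $\tau_t\le\sigma_0$. At $o_i$, agent $-i$ stays uniform, and agent $i$ plays proportionally to $\exp(L_t\,\mathbb I\{d=0\})$. The entropy of its component $d$ is
$$H_t=\log(1+K'e^{-L_t})+\frac{K'L_t}{K'+e^{L_t}}\le K'(1+L_t)e^{-L_t}\le2K'e^{-L_t/2}.$$
The expected rewards at $o_1$ and $o_2$ are equal. Therefore
$$V_i(o_{-i})-V_i(o_i)=\frac{\tau_t(\Lambda-H_t)}{1-\gamma}.$$
It follows that the probability moved between $o_1$ and $o_2$ is worth $\hat\sigma_t\phi$ to the owner and $-\hat\sigma_t\phi$ to the other agent, where
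$$\hat\sigma_t=\tau_t(1-H_t/\Lambda)\in[0,\tau_t].$$

The eight states other than $s_\star$ form a closed set, symmetric under exchanging the agents. Define $z_t$, $m_t=\tanh z_t$, $D_k$ and $g'$ as in case (A), and define $g$ with the opposite sign. Since $R$ also changed sign in (4), equations (6) and (7) hold with $\hat\sigma_t$ in place of $\sigma$. The one exception is the term $\sigma n_4\bar x_4$, which is unchanged.

At $s_{i,k}$ only the component $c$ is non-uniform, so $D_k\le\log(K+1)\le3\zeta$. The argument leading to (8), with $\tau_t$ as the upper bound in place of $\sigma$, gives
$$Rg^{(t)}=\hat\sigma_tRm_t+\tau_t\xi_t',\qquad|\xi_t'|\le\theta/2.$$
Define
$$\lambda_t=\sum_{u<t}w_{t,u}\tau_u,\qquad y_t=\sum_{u<t}w_{t,u}\tau_u(Rm_u+\xi_u').$$
Then $\lambda_t=1-\prod_{u<t}(1-\alpha_u)$ is nondecreasing and at most $1$.

The quantities that actually enter the policies are $\hat\lambda_t=\sum_{u<t}w_{t,u}\hat\sigma_u$ and $\hat y_t=\sum_{u<t}w_{t,u}Rg^{(u)}$. By Lemma 4.1,
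$$\sum_{u<t}w_{t,u}(\tau_u-\hat\sigma_u)\le12K'\sigma_0=12\rho/n_3=:\Delta.$$
Thus $|\hat\lambda_t-\lambda_t|\le\Delta$ and $|\hat y_t-y_t|\le60\Delta$.

Since $z_t=\hat y_t+\zeta(\hat\lambda_t-1)\mathbf 1$, we get $|z_t-y_t-b_t\mathbf 1|\le2\zeta\Delta\le24\rho$. Hence (2) holds with $\beta_t=\alpha_t$ and
$$|\xi_t|\le\theta/2+43\cdot24\rho\le\theta.$$
Finally, replacing $(\hat y_t,\hat\lambda_t)$ by $(y_t,\lambda_t)$ changes the logits of agent 2 at $s_\star$ by at most $(120n+n_3)\Delta\le1/6$. This gives (5). ∎

## C Proof of Lemma 4.4

Call $u$ a *visit* if $\|Y_u-Y^j\|\le3$, and let $O_t$ be the sum in the lemma. Put $\bar\rho=12\rho/\theta=qh/50$.

**Nearby visits.** Let $u\le u'$ be visits with $a:=\alpha_{u:u'}\le h$. Then $|y_{u'}-y_u|\le9\rho$ and $|b_{u'}-b_u|\le6\rho$. We show that $a\le\bar\rho$.

If $|b_u|,|b_{u'}|\le\theta$, Lemma 4.2 gives $\kappa a\le9\rho+1/\zeta\le10\rho$, which suffices. This covers case (A), where $\lambda=\sigma L$ and so $|b|\le3\rho$ at every visit.

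In case (B) we have $b_{l+1}=(1-\alpha_l)b_l\le0$, so the only other possibility is $b_u<-\theta$. Then $6\rho\ge\theta(1-e^{-a})\ge\theta a/2$, which also suffices.

At both visits $|\sigma L-1|\le3\rho$. Moreover, $L_{u'}\ge(1-a)\big(L_u+\sum_{u\le l<u'}\eta_l\big)$. Using $\eta_{u'}\le1$ and $\sigma\le\rho$, we obtain
$$\sigma\sum_{u\le l\le u'}\eta_l\le\sigma+(1+3\rho)(1+2\bar\rho)-(1-3\rho)\le5\bar\rho.\tag{12}$$

**All visits.** We prove $O_t\le qL_t$ by induction, starting from $O_0=L_0=0$. If $t$ is not a visit, then $O_{t+1}=(1-\alpha_t)O_t\le qL_{t+1}$.

If $t$ is a visit, group the visits $u\le t$ by the value of $k=\lfloor\alpha_{u:t}/h\rfloor$. Inequality (12) applies to the first and last visit of each group. In group $k$ we have $w_{t+1,u}\le\eta_ue^{1-kh}$. Hence
$$\sigma O_{t+1}\le\frac{5e\bar\rho}{1-e^{-h}}\le\frac{14\bar\rho}h=0.28\,q.$$
Finally, $L_{t+1}\ge L_t/2$, because $L$ is nondecreasing in case (A) and $\alpha_t\le\sigma_0\le1/2$ in case (B). Thus $\sigma L_{t+1}\ge(1-3\rho)/2\ge0.28$, and $O_{t+1}\le qL_{t+1}$. ∎

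## D Proof of Theorem 3.3

We follow the proof in [3] state by state. For product distributions, let $J(\pi,\pi')=\mathsf{KL}(\pi\|\pi')+\mathsf{KL}(\pi'\|\pi)$. Consider a static game with common payoff $F\in[0,B]$. Lemmas 4.2 and 4.3 of [3], applied with payoff $F/B$, temperature $\tau/B$ and learning rate $\eta B$, give two facts.

1. An agent's marginalized payoffs under $\pi$ and $\pi'$ differ by at most $B\sqrt{J(\pi,\pi')}$ in the supremum norm.
2. One simultaneous NPG step from $\pi$ to $\pi'$ raises $\mathbb E_\pi F+\tau\sum_i\mathcal H(\pi_i)$ by at least $(1/\eta-2B-\tau)J(\pi,\pi')$.

**Policy improvement.** Let $W^{(t)}\in[0,B]^S$ be the shared critic at iteration $t$, and put $J_t(s)=J(\pi^{(t)}(\cdot|s),\pi^{(t+1)}(\cdot|s))$. The update at $s$ is a static step for the common payoff
$$r(s,\cdot)+\gamma\sum_{s'}P(s'|s,\cdot)W^{(t)}(s')\in[0,B].$$
By the second fact and the Bellman equation,
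$$W^{(t+1)}-W^{(t)}\ge\frac{J_t}{2\eta}+\gamma P^{\pi^{(t+1)}}\big(W^{(t+1)}-W^{(t)}\big),$$
where $P^\pi$ is the state transition matrix of $\pi$. Iterating gives $W^{(t+1)}-W^{(t)}\ge J_t/(2\eta)\ge0$ at every state. Summing over states and iterations,
$$\sum_{t<T}\|W^{(t+1)}-W^{(t)}\|_\infty\le SB,\qquad\sum_{t<T}\|J_t\|_\infty\le2\eta SB.$$
The first fact and the Cauchy–Schwarz inequality then give
$$\sum_{t<T}\max_i\|Q_i^{(t+1)}-Q_i^{(t)}\|_\infty\le SB+B\sqrt{2\eta BST}.$$

**Tracking the action values.** Let $\bar Q_i^{(t)}=\tau\sum_{u<t}w_{t,u}Q_i^{(u)}$ and $\Gamma_t=\max_i\|\bar Q_i^{(t)}-Q_i^{(t)}\|_\infty$. Then $\Gamma_0\le B$ and
$$\Gamma_{t+1}\le(1-\eta\tau)\Gamma_t+\max_i\|Q_i^{(t+1)}-Q_i^{(t)}\|_\infty.$$
Consequently
$$\sum_{t<T}\Gamma_t\le\frac{B\big(2S+\sqrt{2\eta BST}\big)}{\eta\tau}.$$

**The gap.** By (1), $\pi_i^{(t)}(\cdot|s)$ maximizes $\langle\mu,\bar Q_i^{(t)}(s,\cdot)\rangle+\tau\mathcal H(\mu)$ over distributions $\mu$ on $\mathcal A$. Every unilateral deviation therefore has one-step regularized advantage at most $2\Gamma_t$ at each state. It raises the shared regularized value by at most $2\Gamma_t/(1-\gamma)$.

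For every policy, that value exceeds $V^\pi$ by an amount in $[0,N\tau\log|\mathcal A|/(1-\gamma)]$. Hence
$$\texttt{NE-gap}(\pi^{(t)})\le\frac{2\Gamma_t+N\tau\log|\mathcal A|}{1-\gamma}.$$
Averaging over $t<T$ completes the proof. ∎
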